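# Certifying Unseen Gaits via Small Irrational Limps

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many gaits must a legged robot walk before its controller can be certified for all the others? We answer this question when the legs contribute additively to a measured signal, such as the tracking error, through unknown smooth profiles. For $n$ legs, exactly $\max(n,3)$ training gaits are needed to certify every pattern of phase offsets at the rate achieved by training on that pattern directly. Almost every set of this size works, even when its gaits are nearly identical, whereas no finite set of gaits with rational offsets does. For a quadruped, one explicit limping trot and its three mirror images suffice. We use this result to tune gains safely for all gaits from a single safe seed, and we determine the minimax number of strides up to a constant factor.

## 1 Introduction

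A legged robot is expected to use many gaits, but its feedback gains can be tested on only a few. Every test wears the hardware, and a test in an unfamiliar gait may end in a fall. Widmer et al. [1] tune gains safely by treating the gait as a context in GoSafeOpt [2]. Their guarantee applies to a gait once it has a known safe gain and has been run many times. Their experiments suggest that more is possible: a model trained on *trot* and *crawl* proposed usable gains for *flying trot* and *pronk*.

This work asks which training gaits turn such zero-shot transfer into a guarantee. We consider robots for which each leg adds an unknown periodic profile, delayed by its phase offset, to a measured signal. Each harmonic of the profiles then solves a linear system with one equation per training gait. The same offsets determine the systems of all harmonics, and for any finite training set infinitely many of these systems are nearly singular. The answer depends on how often this happens.

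Our contributions are as follows. (*i*) We show that $\max(n,3)$ gaits are necessary and sufficient for transfer without loss of rate, and we compute the limiting price of transfer. (*ii*) We give an explicit minimal set for quadrupeds. (*iii*) We prove that the classical gaits cannot certify all others, and that delaying one leg at a time is polynomially slower. (*iv*) We give a safe tuning algorithm for all gaits and a matching lower bound for every adaptive safe algorithm.

## 2 Related Work

**Safe transfer between contexts.** SafeOpt [3] expands a safe set by Lipschitz continuity, a rule that we reuse for the gains. The optimality guarantees of its contextual versions [1, 4] count visits to the context in question. Hübotter et al. [5] bound the posterior variance outside the sampled region, under a submodularity assumption. Their bound contains an irreducible term and decays more slowly than their bound inside the region. These results concern general functions and scalar feedback. Using the recorded signal and its structure, we show when the irreducible term vanishes and the two rates coincide. Learned policies have also transferred to new phase couplings empirically [6].

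**Separating shifted periodic signals.** Sums of shifted profiles occur in the spectra of multiple stars, where solving harmonic by harmonic is standard [7] and singular harmonics are a known obstacle [8]. The need for $n$ experiments to identify $n$ inputs is classical [9].

The closest statistical theory is boxcar deconvolution. Johnstone and Raimondo [10] showed that rational widths lose frequencies and that irrational widths can lose rate. Our negative results in Theorem 1 follow their idea. For several channels, the upper bounds in [11, 12] lose a polynomial factor unless the number of channels grows. That problem has one unknown function and scalar multipliers, and it corresponds to our two-legged case with a different loss. With more legs the multipliers are matrices, and safety restricts which matrices can be used.

## 3 Problem Setting

**Gaits and signals.** We normalize the stride duration to one and write $\mathbb T=\mathbb R/\mathbb Z$. A gait is a vector $z\in\mathbb T^n$ of phase offsets, with $n\ge2$. Section 5 discusses duty cycles and durations. Under gains $\theta$ from a finite set $\Theta$, the robot produces the periodic signal

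$$y_{\theta,z}(t)=\sum_{l=1}^n h_{\theta,l}(t-z_l)\in\mathbb R^p, \tag{1}$$

where the profiles $h_{\theta,l}$ are unknown.

For example, (1) is the steady-state tracking error of $\dot y=F_\theta y+\sum_l w_{\theta,l}(t-z_l)$. Here $F_\theta$ is any unknown stable matrix coupling the joints, and $w_{\theta,l}$ is the model mismatch of leg $l$. Alternatively, the nominal dynamics may be known and nonlinear, with $y$ the residual wrench that the legs exert on the trunk.

**Safe tuning.** As in [1], we maximize $g(\theta,z)$ over $\theta$ subject to $q(\theta,z)\ge0$, and every executed stride must satisfy the constraint. The main example is

$$g=-\|y_{\theta,z}\|_{L^2},\qquad q=q_0-\max_t|y_{\theta,z}(t)|. \tag{2}$$

These are the tracking objective and peak constraint of [1] in square-root form.

**Assumptions.** Appendix A states four assumptions: (*i*) the profiles lie in the unit ball of a periodic Matérn space of smoothness $\nu>1$, (*ii*) each stride reveals the signal in white noise, (*iii*) $g$ and $q$ are known Lipschitz functionals of the signal and $q$ is $L$-Lipschitz in $\theta$ and $z$, and (*iv*) one pair with $q(\theta_0,z_0)\ge m>0$ is known. Constants $c,C>0$ depend only on $n,p,\nu,L$ and the number of training gaits, unless stated otherwise.

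## 4 Gain Tuning for Unseen Gaits

### 4.1 Certificates

Fix $\theta$ and one coordinate of the signal. Put

$$s=\nu+\tfrac12,\qquad \lambda_k=(1+k^2)^s,\qquad \gamma=1-\frac1{2s}=\frac{2\nu}{2\nu+1}.$$

A *training set* is a matrix $Z\in\mathbb T^{J\times n}$ whose rows are gaits. For $X\in\mathbb T^{J\times n}$, let $A(X)=[e^{-2\pi iX_{jl}}]$ and $G(X)=A(X)^*A(X)/J$. Let $a_k(z)$ be the row vector $(e^{-2\pi ikz_l})_l$. After $\tau$ strides divided equally among the training gaits, the Gaussian process posterior variance of $y_z(t)$ is

$$V_\tau(z)=\sum_{k\in\mathbb Z}a_k(z)\big(\lambda_kI+\tau G(kZ)\big)^{-1}a_k(z)^*. \tag{3}$$

This quantity governs all certificates, whether or not they use Gaussian processes. The next lemma adapts the modulus-of-continuity argument of Donoho [13].

**Lemma 1 (Certificates).**

1. *Suppose $\sup_zV_\tau(z)\le v\le1$. From $N\ge\tau\log(2/(v\delta))$ equally divided strides, a kernel ridge estimate $\tilde y$ satisfies $\sup_{z,t}|\tilde y_z(t)-y_z(t)|\le C\sqrt v$ with probability at least $1-\delta$. If (1) holds only up to a uniform error $\eta$, the bound increases by at most $(1+\sqrt{v\tau})\eta$.*
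2. *Consider any upper bound on $\max_t|y_z(t)|$, computed from $N$ equally divided strides, that is valid with probability at least $3/4$ for all admissible profiles. When all profiles are zero, this bound is at least $\sqrt{V_N(z)}$ with probability at least $1/4$.*

Training on the target gait alone gives

$$V_\tau^{\rm dir}=\sum_k\frac n{\lambda_k+n\tau}\sim c_s\,n^{1-\gamma}\tau^{-\gamma},\qquad c_s=\int_{\mathbb R}\frac{dx}{1+|x|^{2s}}.$$

No training set does better, because $G\preceq nI$. We call $Z$ **lossless** if $\sup_zV_\tau(z)=O(\tau^{-\gamma})$ as $\tau\to\infty$. The implied constant may depend on $Z$.

### 4.2 Algorithm

A safe learner may have to stay close to a known gait. The next lemma bounds the cost of doing so.

**Lemma 2 (Small limps).** *Let $J=\max(n,3)$, $0<\rho\le1$ and $\tau\ge1$. There is a matrix $Y\in[0,1]^{J\times n}$ such that, for every anchor gait $z^0$, the training set $Z_{jl}=z^0_l+\rho Y_{jl}$ satisfies*

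$$\sup_zV_\tau(z)\le C\Big(\tau^{-\gamma}+\frac1{\tau\rho^2}\Big).$$

The proof finds $Y$ offline by random sampling. Given an accuracy $\epsilon\le m/2$, set

$$H=\epsilon^{-2-1/\nu}+m^{-2}\epsilon^{-2},\qquad \rho=\frac m{4L},\qquad v=c\epsilon^2,\qquad \tau=CH,$$

with $c$ small and then $C$ large. Let $N$ be $\tau\log(2|\Theta|/(v\delta))$, rounded up to a multiple of $J$. The algorithm starts a queue with the gain $\theta_0$ and anchor $z_0$. It alternates two stages until every queued gain has been tested.

**Limping.** Take an untested gain $\theta$ from the queue. Run $N/J$ strides on each of the $J$ gaits that Lemma 2 places around its anchor. Substitute the estimate from Lemma 1 into the functionals to obtain $\tilde g(\theta,z)$ and $\tilde q(\theta,z)$ for every $z$.

**Expansion.** Queue each new gain $\theta'$ for which some gait $z$ satisfies $\tilde q(\theta,z)-L\|\theta-\theta'\|\ge3m/4$, with that gait as its anchor.

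For a requested gait $z$, the recommendation $\tilde\theta(z)$ maximizes $\tilde g(\theta,z)$ among tested gains with $\tilde q(\theta,z)\ge\epsilon/2$. If there is no such gain, the algorithm declines the request.

### 4.3 Theoretical Results

For a quadruped, let $\chi_1\in\{\pm1\}^4$ distinguish left legs from right legs, let $\chi_2$ distinguish front from rear, and let $\chi_3$ be their entrywise product.

**Theorem 1.** *The smallest lossless training set has exactly $\max(n,3)$ gaits. More precisely:*

1. *(Sufficiency.) If $J\ge\max(n,3)$, almost every $Z$ is lossless. For each target $z$ and almost every $Z$,*
$$\lim_{\tau\to\infty}\frac{V_\tau(z)}{V_\tau^{\rm dir}}=n^{\gamma-1}\,\mathbb E\operatorname{tr}\big(G(X)^{-\gamma}\big)<\infty,\qquad X\text{ uniform on }\mathbb T^{J\times n}.$$
2. *(Explicit set.) Let $n=4$, and let $\alpha_1,\alpha_2,\alpha_3$ be real algebraic numbers such that $1,\alpha_1,\alpha_2,\alpha_3$ are linearly independent over $\mathbb Q$. For any $z^0$, the four gaits*
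$$z^0+\tfrac14(\pm\alpha_1\chi_1\pm\alpha_2\chi_2\pm\alpha_3\chi_3)$$
*with an even number of minus signs form a lossless set.*
3. *(Blindness.) If $J<n$, or if all offsets in $Z$ are rational, then $\inf_\tau V_\tau(z)>0$ for almost every $z$.*
4. *(Slowdown.) If some pair of legs takes at most two different relative offsets in $Z$, then $\sup_zV_\tau(z)\ge c\,\tau^{-(2\nu+1)/(2\nu+3)}$ for $\tau\ge1$. Such a set is not lossless.*

The limit in part 1 depends neither on how close together the training gaits are nor on how far away the target is.

For tuning, let $R_m$ be the smallest set of gains that contains $\theta_0$ and satisfies

$$\theta\in R_m\ \text{ and }\ \max_zq(\theta,z)-L\|\theta-\theta'\|\ge m\quad\Longrightarrow\quad\theta'\in R_m.$$

Each expansion step may use a different gait, and no safe path needs to connect these gaits. A run *succeeds* if both of the following hold:

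- Every executed stride and every recommendation has $q\ge0$. (safety)
- For every $z\in\mathbb T^n$ and every $\theta\in R_m$ with $q(\theta,z)\ge\epsilon$, a gain is recommended and $g(\tilde\theta(z),z)\ge g(\theta,z)-\epsilon$. (optimality)

**Theorem 2.** *Let $0<\epsilon\le m/2$ and $0<\delta\le1/4$.*

1. *Under Assumptions 1–4, the algorithm succeeds with probability at least $1-\delta$ and uses at most $C|\Theta|H\log(|\Theta|/(\epsilon\delta))$ strides. This remains true if (1) holds only up to a uniform error $cH^{-1/2}$.*
2. *Let $m\le c$. For every size $|\Theta|$, there is a family of instances with the functionals (2) that satisfies Assumptions 1–4 and has the following property. Any adaptive algorithm that succeeds on each instance with probability at least $1-\delta$ uses at least $c|\Theta|H\log(1/\delta)$ strides in expectation on one of them.*

For $m\le c$ and $\delta\le\epsilon/|\Theta|$, the minimax number of strides is therefore of order

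$$|\Theta|\left(\epsilon^{-2-1/\nu}+m^{-2}\epsilon^{-2}\right)\log(1/\delta).$$

The first term is the cost of resolving a narrow peak. The second arises because a small safety margin permits only a small limp. The lower bound allows arbitrarily many training gaits and uses a single target. In the worst case, tuning for all gaits thus costs only a constant factor more than tuning for one unseen gait.

## 5 Examples

**Classical gaits.** The offsets used in [1] are $(0,\frac12,\frac12,0)$ for trot, $(0,\frac14,\frac12,\frac34)$ for crawl and $(0,0,0,0)$ for pronk. Give every leg the profile $B\cos2\pi t$. The signal then vanishes in trot and crawl and has peak $4B$ in pronk. By part 3 of Theorem 1, adding pace, bound or finitely many other rational gaits still leaves almost every gait undetermined.

**A limping trot.** In part 2, take the trot $z^0=\chi_3/4$ and $\alpha=(\sqrt2,\sqrt3,\sqrt5)/200$. No footfall moves by more than $0.7\%$ of a stride. Up to time shifts, the four gaits are mirror images of one another, although the robot need not be symmetric. For $\nu=3/2$, they determine every gait's signal to accuracy $\epsilon$ in $O(\epsilon^{-8/3}\log(1/(\epsilon\delta)))$ strides.

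A more obvious choice is a trot together with three gaits that each delay a different leg. Part 4 applies to it, so it needs at least order $\epsilon^{-3}$ strides whatever the delays are.

**Other gait parameters.** The summands of (1) may also represent events. If touchdowns and lift-offs contribute separately, a quadruped has $n=8$, the vector $z$ encodes the duty cycles, and eight training gaits suffice.

Suppose further that each event adds a fixed transient that vanishes outside the time interval $(0,1)$ after it. Then $h_l(0)=0$, so $h_l(t)$ is the value of (1) when event $l$ has phase $t$ and all others have phase zero. Lemma 1 therefore estimates every transient uniformly, say to accuracy $\epsilon$. Any schedule with at most $E$ events in each unit time window, periodic or not, is then predicted to accuracy $E\epsilon$.

## 6 Conclusion

Under superposition, whether a training set transfers to all gaits is decided by the arithmetic of its offsets. Four nearly identical gaits can certify a quadruped at the optimal rate, while all the classical gaits together cannot. A small limp also lets a learner certify disconnected safe gaits without trying them or triggering a backup policy.

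**Limitations.** Superposition is an assumption beyond those of [1], and we have not tested it on hardware. Load sharing between legs can violate it, and our guarantees tolerate only small violations. Some such structure is necessary: a smooth interaction $\psi(z_1-z_2)$ can vanish on any given finite training set and be nonzero elsewhere. We model steady strides and do not certify the transitions between experiments. Our constants are not optimized, and we do not claim that $R_m$ contains every gain that GoSafeOpt can discover.

## Appendix A: Assumptions

**Assumption 1 (Superposition).** Equation (1) holds. For a known $\nu>1$, every gain and every coordinate, the Fourier coefficients of the profiles satisfy $\|h\|^2:=\sum_{l,k}\lambda_k|\hat h_l(k)|^2\le1$.

This is the norm of a periodic Matérn-$\nu$ kernel. No relation between the profiles of different legs is assumed.

**Assumption 2 (Measurements).** A stride reveals $y_{\theta,z}(t)\,dt+dW(t)$ on $[0,1]$, where $W$ is a fresh standard Brownian motion.

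**Assumption 3 (Continuity).** The values $g(\theta,z)$ and $q(\theta,z)$ are known functionals of $y_{\theta,z}$ that are 1-Lipschitz in the supremum norm. The functionals may depend continuously on $(\theta,z)$. For a known $L\ge1$, the function $q$ is $L$-Lipschitz in $\theta$ and in $z$, with the maximum distance on $\mathbb T^n$.

**Assumption 4 (One seed).** A margin $m\in(0,1]$ and a pair with $q(\theta_0,z_0)\ge m$ are known.

## Appendix B: Proofs

### B.1 Definitions and auxiliary results

Let $\sigma(X)=\min_{|w|=1}|A(X)w|$ and $\sigma_k=\sigma(kZ)$. The function $\sigma$ is Lipschitz. It is unchanged when one gait is added to all rows of $X$, since this multiplies the columns of $A(X)$ by unit scalars.

Write $|x|_{\mathbb T}$ for the distance to the nearest integer. For $x\in\mathbb T^d$, let $\Delta_M(x)$ be the supremum, over boxes, of the difference between the volume of the box and the fraction of $x,2x,\dots,Mx$ in it, in absolute value. We use two published facts, each valid for every $\zeta>0$.

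- **(F1)** For almost every $x$, $\Delta_M(x)=O(M^{-1+\zeta})$ [14].
- **(F2)** For $\alpha$ as in Theorem 1, $\prod_i|k\alpha_i|_{\mathbb T}\ge c_{\alpha,\zeta}k^{-1-\zeta}$ for all $k\ge1$ [15], and $\Delta_M(\alpha)=O(M^{-1+\zeta})$ [16].

The term $k=0$ of (3) equals $n/(1+n\tau)$. Since $|a_k(z)|^2=n$,

$$\sup_zV_\tau(z)\le\frac1\tau+2nJ\sum_{k\ge1}\frac1{k^{2s}+\tau\sigma_k^2}. \tag{4}$$

**Lemma 3.** *Fix $b\in(2\gamma,2)$. Suppose that $\mathcal K\subseteq\{1,2,\dots\}$ satisfies $\sum_{k\in\mathcal K,\,k\le M}\sigma_k^{-b}\le DM$ for all $M$. Then, for $\tau,\Lambda\ge1$,*

$$\sum_{k\in\mathcal K}\frac1{k^{2s}+\tau\sigma_k^2}\le C_b\,\tau^{-\gamma}\big(D\Lambda+\Lambda^{1-2s}\big).$$

*For random $Z$, the statement also holds with expectations in the hypothesis and the conclusion.*

*Proof.* Put $K=\tau^{1/(2s)}$ and $\kappa=s(2-b)\in(0,1)$. By the weighted AM–GM inequality,

$$k^{2s}+\tau\sigma_k^2\ge(k^{2s})^{1-b/2}(\tau\sigma_k^2)^{b/2}=\tau(k/K)^\kappa\sigma_k^b.$$

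Summation by parts bounds the terms with $k\le\Lambda K$ by $C_bD\Lambda^{1-\kappa}K/\tau$. The remaining terms sum to at most $C(\Lambda K)^{1-2s}$. Finally, $K/\tau=K^{1-2s}=\tau^{-\gamma}$. ∎

The next lemma is the main estimate. Its conclusion fails for $J=n=2$, which is why a biped needs a third gait.

**Lemma 4.** *If $J\ge\max(n,3)$ and $X$ is uniform, then $\mathbb E\,\sigma(X)^{-b}<\infty$ for every $0<b<2$.*

*Proof.* Adding columns can only decrease $\sigma$, so assume $n=J\ge3$. Then $A=A(X)$ is almost surely invertible. By permutation symmetry, it suffices to bound the $b$-th moment of one entry or one row of $A^{-1}$. We may assume $b>1$.

**Three legs.** Multiplying rows and columns by unit scalars preserves the moduli of the entries of $A^{-1}$. We may therefore take

$$A=\begin{pmatrix}1&1&1\\1&e^{2i\phi_0}&e^{2i\phi_1}\\1&e^{2i\phi_2}&U\end{pmatrix},$$

where the four lower-right entries are independent and uniform on the unit circle. The cofactor formula gives $1/(A^{-1})_{33}=U-W$, where

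$$W=1+2iRe^{i\phi},\qquad R=\frac{\sin\phi_1\sin\phi_2}{\sin\phi_0},\qquad\phi=\phi_1+\phi_2-\phi_0.$$

Let $Q=|W|^2-1=4R(R-\sin\phi)$. The identity

$$\sin\phi_1\sin\phi_2-\sin\phi_0\sin\phi=\sin(\phi_0-\phi_1)\sin(\phi_0-\phi_2)$$

yields

$$\frac4Q=\prod_{j=1}^2\big(\cot\phi_j+\cot(\phi_0-\phi_j)\big).$$

Given $\phi_0$, the two factors are independent, and each is a sum of two standard Cauchy variables. Since $0<b-1<1$, we obtain $\mathbb E|Q|^{1-b}<\infty$.

If $|W|\notin[\frac12,2]$, then $|U-W|\ge\frac12$. Otherwise $|U-W|^2\ge c(Q^2+\omega^2)$, where $\omega\in[-\pi,\pi]$ is the angle between $U$ and $W$. Integrating over $\omega$ gives $\mathbb E_U|U-W|^{-b}\le C_b(1+|Q|^{1-b})$, which proves this case.

**Four or more legs.** We use the distance of a column from the span of the others, as in [17]. Let $w$ be a unit vector orthogonal to the first $n-1$ columns, chosen as a function of them. Let $(U_j)$ be the last column. The last row of $A^{-1}$ has norm $1/|S|$, where $S=\sum_j\bar w_jU_j$.

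Let $\mu$ be the fourth largest of the $|w_j|$. The three largest entries of $w$ form a vector of norm at least $n^{-1/2}$. Since $w$ is orthogonal to the first three columns, the $3\times3$ submatrix on these rows and columns has smallest singular value at most $C\mu$. Summing the three-leg bound over all row triples gives $\mathbb E\mu^{-b}<\infty$.

The characteristic function of $U_j$ on $\mathbb R^2$ is the Bessel function of order zero, which is bounded by $1$ and by $C(1+|\xi|)^{-1/2}$. Given $w$, the characteristic function of $S$ therefore satisfies

$$|\varphi_S(\xi)|\le C(1+\mu|\xi|)^{-2}\le C(\mu|\xi|)^{-b}.$$

For a standard Gaussian $\xi\in\mathbb R^2$ we have $\mathbb E|\xi|^{-b}<\infty$, so

$$\mathbb P(|S|\le u\mid w)\le e^{1/2}\,\mathbb E\big[e^{-|S|^2/(2u^2)}\mid w\big]=e^{1/2}\,\mathbb E_\xi\,\varphi_S(\xi/u)\le C_b(u/\mu)^b.$$

Thus $\mathbb P(|S|\le u)\le C_bu^b$ for every $b<2$. All moments of $1/|S|$ of order below two are therefore finite. ∎

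### B.2 Proof of Lemma 1

Let $T$ map the profiles to the $J$ training signals, with norm $\|Th\|^2=\frac1J\sum_j\|y_{z^j}\|_{L^2}^2$, where $z^j$ is row $j$ of $Z$. Put $P=I+\tau T^*T$. Write $y_z(t)=\langle r_x,h\rangle$, where $x=(t-z_l)_l\in\mathbb T^n$, and let $u_x=P^{-1}r_x$. Expanding in Fourier series gives

$$V_\tau(z)=\langle r_x,P^{-1}r_x\rangle=\|u_x\|^2+\tau\|Tu_x\|^2=\max_{\langle h,Ph\rangle\le1}y_z(t)^2. \tag{5}$$

**Upper bound.** The averaged data are $\mathcal D=Th+w+N^{-1/2}\xi$. Here $\xi$ is standard white noise for the norm above, and the deviation from (1) satisfies $\|w\|\le\eta$. The ridge estimate $\tilde h=\tau P^{-1}T^*\mathcal D$ obeys

$$\langle r_x,\tilde h-h\rangle=-\langle u_x,h\rangle+\tau\langle Tu_x,w\rangle+\sqrt{\tau/N}\,\Gamma_x,\qquad\Gamma_x=\sqrt\tau\,\xi(Tu_x).$$

By (5), the first two terms are at most $\sqrt v$ and $\sqrt{v\tau}\,\eta$ in modulus, and $\operatorname{Var}\Gamma_x\le v$. Also,

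$$\operatorname{Var}(\Gamma_x-\Gamma_{x'})\le\|r_x-r_{x'}\|^2\le C\operatorname{dist}(x,x')^2,$$

because $\sum_kk^2/\lambda_k<\infty$ for $\nu>1$. Dudley's entropy bound and Gaussian concentration give $\sup_x|\Gamma_x|\le C\sqrt{v\log(2/(v\delta))}$ with probability at least $1-\delta$. The choice of $N$ cancels the logarithm. The deviation from (1) at the target adds at most $\eta$.

**Lower bound.** Take the maximizer $h$ in (5) with $\tau=N$. It is admissible, and its peak at $z$ is at least $\sqrt{V_N(z)}$. The relative entropy between the data under $h$ and under $0$ is $N\|Th\|^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The bound is at least $\sqrt{V_N(z)}$ with probability at least $3/4$ under $h$, and hence with probability at least $1/4$ under $0$. ∎

### B.3 Proof of Lemma 2

Since $\sigma_k$ does not depend on the anchor, take $z^0=0$. Let $\Xi$ be a $J\times J$ matrix of independent uniform variables on $[0,1]$. Let $Y$ consist of the first $n$ columns of $\bar Y=\frac12(I+\Xi/(2J))$. For small $x>0$,

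$$A(x\bar Y)=(\mathbf 1\mathbf 1^\top-i\pi xI)-i\pi x\,\Xi/(2J)+O(x^2).$$

The first matrix is normal and has smallest singular value $\pi x$. The second has norm at most $\pi x/2$. Hence $\sigma_k\ge k\rho$ whenever $k\rho\le c_0$, for a small constant $c_0$. These harmonics contribute at most $C/(\tau\rho^2)$ to (4).

If $k\rho>c_0$, the entries of $k\rho Y$ are independent and uniform on intervals of length at least $c_0/(4J)$. Their joint density modulo one is bounded by a constant. Lemma 4 then gives $\mathbb E\sigma_k^{-b}\le C$ for $b=1+\gamma$. By Lemma 3, these harmonics contribute at most $C\tau^{-\gamma}$ in expectation. By Markov's inequality, the right side of (4) obeys the claimed bound with probability at least $1/2$. ∎

### B.4 Proof of Theorem 1

**Almost every set is lossless.** By (4) and Lemma 3, it suffices to prove that almost every $Z$ satisfies

$$D_b:=\sup_M\frac1M\sum_{k=1}^M\sigma_k^{-b}<\infty\qquad\text{for all }0<b<2. \tag{6}$$

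It is enough to treat rational $b$ and $M=2,4,8,\dots$. Let $d=Jn$ and $u=M^{-1/(6d+4)}$. The function $F=\max(\sigma,u)^{-b}$ is bounded by $u^{-2}$ and is $Cu^{-3}$-Lipschitz. Partitioning $\mathbb T^d$ into cubes of side comparable to $u^3$ gives

$$\frac1M\sum_{k\le M}F(kZ)\le\mathbb E\sigma(X)^{-b}+C+Cu^{-3d-2}\Delta_M(Z).$$

Since $u^{-3d-2}=\sqrt M$, this is bounded for almost every $Z$ by Lemma 4 and (F1).

It remains to count harmonics with $\sigma_k<u$. Choose $b'\in(b,2)$. If $Z$ is uniform, so is $kZ$, and hence

$$\mathbb E\,\frac1M\sum_{k\le M}\sigma_k^{-b}\,\mathbb 1\{\sigma_k<u\}\le u^{b'-b}\,\mathbb E\sigma(X)^{-b'}.$$

The right side is summable over $M=2,4,8,\dots$, so these averages tend to zero almost surely. This proves (6).

**The limiting ratio.** Subtracting $z$ from every row of $Z$ preserves measure and reduces the problem to $z=0$. With $K=\tau^{1/(2s)}$,

$$\tau^\gamma V_\tau(0)=\frac1K\sum_k\mathbf 1^\top\Big(\big(K^{-2}+(k/K)^2\big)^sI+G(kZ)\Big)^{-1}\mathbf 1.$$

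Multiply each summand by $\psi_u(\sigma_k)$, where $\psi_u$ rises continuously from $0$ at $u/2$ to $1$ at $u$. The summand becomes a continuous function of $(1/K,k/K,kZ)$, bounded by $C\min(u^{-2},|k/K|^{-2s})$. Since $kZ$ is equidistributed, the modified sum converges to

$$\int_{\mathbb R}\mathbb E\big[\psi_u(\sigma)\,\mathbf 1^\top(|x|^{2s}I+G)^{-1}\mathbf 1\big]\,dx=c_s\,\mathbb E\big[\psi_u(\sigma)\,\mathbf 1^\top G^{-\gamma}\mathbf 1\big].$$

Take $2\gamma<b<b'<2$ and apply Lemma 3 to $\mathcal K=\{k\ge1:\sigma_k<u\}$. The omitted part of the sum is at most

$$1/K+C_b\big(D_{b'}u^{b'-b}\Lambda+\Lambda^{1-2s}\big).$$

Letting $K\to\infty$, then $u\to0$, then $\Lambda\to\infty$ shows that $\tau^\gamma V_\tau(0)\to c_s\mathbb E[\mathbf 1^\top G^{-\gamma}\mathbf 1]$. This is finite by Lemma 4. Negating a column of $A(X)$ preserves its law, so the off-diagonal entries of $\mathbb EG^{-\gamma}$ vanish. Dividing by $c_sn^{1-\gamma}$ completes part 1.

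**The explicit set.** We may take $z^0=0$. Index both legs and gaits by the group $\mathbb Z_2^2$, whose nontrivial characters are $\chi_1,\chi_2,\chi_3$. Then $Z_{jl}=\frac14\sum_r\alpha_r\chi_r(j+l)$. The characters form an orthogonal eigenbasis of $A(kZ)$. With $x_r=\pi k\alpha_r/2$, the eigenvalue of the character $\chi$ is

$$\mu_\chi=\sum_l\chi(l)\prod_{r=1}^3\big(\cos x_r-i\chi_r(l)\sin x_r\big).$$

Expand the product. The sum over $l$ keeps exactly those subsets $I\subseteq\{1,2,3\}$ with $\prod_{r\in I}\chi_r=\chi$. There are two such subsets and they are complementary, so one term is real and the other is imaginary. With $P_I=\prod_{r\in I}\sin x_r\prod_{r\notin I}\cos x_r$, we obtain

$$|\mu_\chi|^2=16(P_I^2+P_{I^c}^2)\ge32|P_IP_{I^c}|=4\prod_r|\sin\pi k\alpha_r|.$$

Therefore $\sigma_k^2\ge32\,\Pi(k\alpha)$, where $\Pi(x)=\prod_r|x_r|_{\mathbb T}$.

For $u\le1/2$, decompose each coordinate dyadically down to scale $u$. This covers $\{\Pi\le u\}$ by $O(\log^3(1/u))$ boxes of volume $O(u)$. The fraction of $k\le M$ with $\Pi(k\alpha)\le u$ is thus at most $C(u+\Delta_M(\alpha))\log^3(1/u)$.

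By (F2), this fraction is zero unless $u\ge c_{\alpha,\zeta}M^{-1-\zeta}$, and in that case $\Delta_M(\alpha)=O(u^{(1-\zeta)/(1+\zeta)})$. The fraction is therefore $O(u^a)$ for every $a<1$, uniformly in $M$. Integrating this tail bound gives (6) and proves part 2.

**Blindness.** For any harmonic $k$ and unit vector $w\in\mathbb C^n$, Cauchy–Schwarz applied to (3) gives

$$V_\tau(z)\ge\frac{|a_k(z)w|^2}{\lambda_k+\tau\,w^*G(kZ)w}. \tag{7}$$

If $J<n$, take $k=1$. If $Z$ is rational, take a common denominator $k$, so that $A(kZ)$ has rank one. In both cases, choose $w$ in the kernel of $A(kZ)$. The nonzero trigonometric polynomial $z\mapsto a_k(z)w$ vanishes only on a null set, which proves part 3.

**Slowdown.** Suppose that $Z_{j1}-Z_{j2}\in\{u,u'\}$ for all $j$, and let $M=\lceil\tau^{1/(2s+2)}\rceil$. Dirichlet's theorem gives $1\le k\le M$ with $|k(u-u')|_{\mathbb T}\le1/M$. Put $w=(1,-e^{-2\pi iku},0,\dots,0)^\top/\sqrt2$. Then $w^*G(kZ)w\le C/M^2$, while a target with $k(z_1-z_2-u)=1/2$ has $|a_k(z)w|^2=2$. By (7),

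$$\sup_zV_\tau(z)\ge\frac c{M^{2s}+\tau/M^2}\ge c'\tau^{-s/(s+1)}.$$

Since $s>1$, we have $s/(s+1)<\gamma$, which proves part 4. Parts 3 and 4 together exclude every $J<\max(n,3)$. ∎

### B.5 Proof of Theorem 2

**Safety and optimality.** Since $2/\gamma=2+1/\nu$, Lemma 2 gives $\sup_zV_\tau(z)\le v$ for every anchor. Each gain is tested at most once, with fresh noise. Apply Lemma 1 conditionally on the past and take a union bound over gains and coordinates; the latter only changes the constant in the Gaussian tail. With probability at least $1-\delta$, all estimates $\tilde g,\tilde q$ are then accurate to $\epsilon/4$ at all gaits. This allows a deviation $\eta\le cH^{-1/2}$, because $1+\sqrt{v\tau}\le C\epsilon\sqrt H$.

On this event, every anchor has $q\ge3m/4-\epsilon/4\ge m/2$. Every executed gait lies within $\rho$ of its anchor, so it has $q\ge m/4$. If $\theta$ is tested and $q(\theta,z)-L\|\theta-\theta'\|\ge m$, then $\theta'$ is queued. Hence all of $R_m$ is tested.

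Every recommended gain has $q\ge\epsilon/4$. Every $\theta\in R_m$ with $q(\theta,z)\ge\epsilon$ is eligible for recommendation, so $g(\tilde\theta(z),z)\ge g(\theta,z)-\epsilon/2$. At most $|\Theta|N$ strides are used. This proves part 1.

**Reduction to two profiles.** Let $\Theta$ be an arithmetic progression with step $m/L$. Use a scalar signal, the functionals (2) with $q_0=2m$, and the seed gait $z_0=0$. Give gain $\theta$ the profiles $h_1=-f_\theta$ and $h_2=f_\theta$, with all others zero. Thus

$$y_{\theta,z}(t)=f_\theta(t-z_2)-f_\theta(t-z_1).$$

Every gain has $q(\theta,0)=2m$, so $R_m=\Theta$.

Let $z^\dagger=(0,\frac12,0,\dots,0)$. We will construct pairs of profiles $f^+,f^-$ with three properties:

- **(a)** At $z^\dagger$, the profile $f^+$ gives $q=\epsilon$ and the profile $f^-$ gives $q<0$.
- **(b)** Their signals differ by at most $2\epsilon$ everywhere, and their norms are $O(B)$, where $B$ is a small constant and $m\le B$.
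- **(c)** At every gait that is safe under $f^-$, the relative entropy between their one-stride observations is at most $\kappa$.

The null instance assigns $f^-$ to every gain. Instance $\theta$ assigns $f^+$ to $\theta$ and $f^-$ to the rest. These instances satisfy the assumptions by (b). Indeed, $2\epsilon\le m$ gives Lipschitz continuity in $\theta$. A small $B$ gives the norm bound, and also Lipschitz continuity in $z$, since the norm controls $\|f'\|_\infty$.

We now change measure as in [18]. Stop the algorithm just before any stride that is unsafe in the null instance. Let $\mathcal E$ be the event that it finishes without being stopped and declines $z^\dagger$. This event has probability at least $1-\delta$ in the null instance and at most $\delta$ in instance $\theta$. Let $N_\theta$ count the strides of the stopped algorithm with gain $\theta$. The chain rule and data processing give

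$$\kappa\,\mathbb E_{\rm null}N_\theta\ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta.$$

Summing over $\theta$ gives the lower bound $c|\Theta|\kappa^{-1}\log(1/\delta)$. It remains to construct one pair for each term of $H$.

**A narrow peak.** We use a standard bump construction, as in [19]. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Put $w=(\epsilon/B)^{1/\nu}$, which is at most $1/4$ when $m\le c$. On $[-\frac12,\frac12]$, define

$$f^+(t)=(m-\epsilon/2)\cos2\pi t,\qquad f^-(t)=f^+(t)+2\epsilon\,\psi(t/w).$$

At $z^\dagger$, the peak under $f^+$ is $2m-\epsilon$, while $y(1/2)=2m+\epsilon$ under $f^-$. This gives (a). The bump takes values in $[0,2\epsilon]$ and has norm $O(\epsilon w^{1/2-s})=O(B)$, which gives (b). The relative entropy is half the squared $L^2$ distance between the signals, so (c) holds with $\kappa=C\epsilon^2w=C'\epsilon^{2+1/\nu}$.

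**A narrow safe region.** Define

$$f^\pm(t)=\mu_\pm\cos2\pi t+B\cos4\pi t,\qquad\mu_\pm=m\mp\epsilon/2.$$

With $u=z_2-z_1$ and $x=2\pi t-\pi(z_1+z_2)$, the signals are

$$y^\pm=2\mu_\pm\sin(\pi u)\sin x+2B\sin(2\pi u)\sin2x.$$

Properties (a) and (b) follow directly. For (c), we use

$$\max_x|P\sin x+Q\sin2x|\ge\sqrt{P^2+Q^2}.$$

To verify this, reduce by symmetry to $P,Q\ge0$, not both zero, and choose $x\in[0,\pi/2]$ with $\cos x=Q/\sqrt{P^2+2Q^2}$. The value there is

$$\sqrt{P^2+Q^2}\;\frac{P\sqrt{P^2+2Q^2}+2Q^2}{P^2+2Q^2}\ge\sqrt{P^2+Q^2}.$$

Put $S=\sin^2\pi u$. A gait that is safe under $f^-$ must therefore satisfy

$$S\big(\mu_-^2+4B^2(1-S)\big)\le m^2.$$

The left side is concave in $S$ and exceeds $m^2$ at both $S=1/2$ and $S=1$. Hence $S<1/2$, and then $2B^2S\le m^2$. The two signals differ by $2\epsilon\sin(\pi u)\sin x$, so their relative entropy is $\epsilon^2S$. Thus (c) holds with $\kappa=\epsilon^2m^2/(2B^2)$.

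The larger of the two lower bounds is at least $c|\Theta|H\log(1/\delta)$. ∎
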